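# LAYERWIDTH Is Hard on Oriented Paths: A Dichotomy with a Tight Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins proved that it is NP-complete to decide whether a directed acyclic graph (DAG) has layerwidth at most k. We prove this for DAGs whose underlying graph is a single path. On n-vertex oriented paths the problem needs time $2^{n^{1/2-o(1)}}$ under the Satisfiability Hypothesis. It also has no polynomial-time $o(\log n/\log\log n)$-approximation there, unless every NP problem is solvable in time $2^{n^\varepsilon}$ for every $\varepsilon>0$. We match the time bound with a $2^{O(\sqrt n\log n)}$ algorithm for every class that excludes a minor, and we show that unrestricted DAGs need time $2^{n^{2/3-o(1)}}$ under the Satisfiability Hypothesis. Finally, we determine on which subgraph-closed classes the problem is polynomial.

## 1 INTRODUCTION

Eiter and Lukasiewicz [2] showed that the causal queries of Halpern and Pearl [3] become tractable when the causal diagram is suitably cut into a chain of small blocks. Hopkins [1] named the least possible block size the *layerwidth*. He proved its decision problem NP-complete by a reduction from 3-PARTITION that uses large directed cliques, and he gave an algorithm with running time $2^n\,\mathrm{poly}(n)$.

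That theorem invites three questions. How simple can the graph be while the problem stays hard? How much time does an exact solution take on simple graphs? Does approximation help?

The closest earlier results concern bandwidth. Bandwidth is NP-complete on trees [4] and on caterpillars [5]. Directed bandwidth is hard in the parameterized sense on oriented caterpillars [6] and on rooted trees [8]. Dubey, Feige and Unger [9] showed that the bandwidth of caterpillars is NP-hard to approximate within any constant. They also excluded a ratio of $c\sqrt{\log n/\log\log n}$, for a small $c>0$, unless NP has quasi-polynomial algorithms; see [10] for a recent account. All of these instances branch, and the bandwidth of an undirected path is 1.

We show that layerwidth is hard with no branching at all. After recasting layer decompositions as integer labelings, we give two reductions to oriented paths. The first has quadratic size, and the second creates an almost logarithmic gap. A third, smaller reduction applies to unrestricted DAGs. We then give an algorithm that matches the first reduction, and we assemble the results into a classification (Theorem 6).

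Several ingredients have precedents.

- Our first reduction runs a path back and forth over a weighted floor, as do Monien [5] and Bodlaender [6]. It stores values in monotone offsets, as in [7, 8].
- Our second reduction accumulates load through nested copies, as in the Cantor combs of Chung and Seymour [12] and in [9].
- Our third reduction adapts the complementation argument for graph bisection [18].
- Our algorithm follows the plan of the approximation scheme of Feige and Talwar [11], with a dynamic program in the style of Saxe [13].

## 2 LAYER DECOMPOSITIONS AND CHAINS

A *layer decomposition* of a DAG $G=(V,A)$ is an ordered partition of $V$ into blocks $T^0,\dots,T^l$, with interfaces $S^i\subseteq T^i$. Put $S^{-1}=T^{l+1}=\emptyset$. The following conditions, numbered as in [1], must hold for every $i$.

D3. No arc in either direction joins $T^0\cup\dots\cup T^{i-1}\cup(T^i\setminus S^i)$ to $T^{i+1}\cup\dots\cup T^l$.

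D4. Children of vertices of $S^i$ lie in $(T^i\setminus S^i)\cup S^{i-1}$.

D5. Parents of vertices of $S^i$ lie in $T^{i+1}$.

The *width* is the size of the largest block, $T^0$ included. The *layerwidth* of $G$ is the minimum width.

A *leveling* of $G$ is a map $f:V\to\mathbb Z$ such that, for every vertex $v$, either all parents of $v$ have level $f(v)$ or all have level $f(v)-1$. Its *width* is the largest number of vertices on one level.

**Lemma 1** *The layerwidth of $G$ is the minimum width of a leveling of $G$.*

**Proof** Take a decomposition and an arc $u\to v$ with $u\in T^i$ and $v\in T^j$.

- If $i<j$, then D3 gives $u\in S^i$, contradicting D4.
- If $i=j$, then $v\notin S^j$ by D5.
- If $i>j$, then $v\in S^j$ by D3, and $i=j+1$ by D5.

Hence giving $T^i$ the level $-i$ defines a leveling.

Conversely, take a leveling. No arc crosses an empty level, so we may assume that the levels used are $0,-1,\dots,-l$. Let $T^i$ be level $-i$, and let $S^i$ consist of its vertices that have a parent in $T^{i+1}$. Every arc either goes from $T^{i+1}$ to $S^i$, or stays in $T^i$ and ends outside $S^i$. This gives D3–D5. ∎

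An *oriented path* is a DAG whose underlying undirected graph is a path. We describe such DAGs by chains.

A *chain* is a sequence of *beads* with positive integer weights. Consecutive beads are connected by a *joint* of sign $+$ or $-$. A bead preceded by $+$ and followed by $-$ must have weight at least 2. A *placement* gives each bead an integer position. The position must change by $0$ or $1$ across a $+$ joint, and by $0$ or $-1$ across a $-$ joint. The *load* of a placement is the largest total weight at one position.

To turn a chain $C$ into an oriented path $P(C)$, replace each bead of weight $w$ by
$$a_1\to c_1\leftarrow a_2\to c_2\leftarrow\cdots\to c_{w-1}\leftarrow a_w .$$
We call the $a_i$ *core* vertices and the $c_i$ *loose* vertices. A $+$ joint becomes an arc from the last core vertex of one bead to the first core vertex of the next. A $-$ joint becomes the reverse arc.

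**Lemma 2** *The levelings of $P(C)$ are exactly the maps obtained as follows. Choose a placement of $C$. For a bead at position $x$, put its core vertices on level $x$ and each of its loose vertices on level $x$ or $x+1$. In particular, the layerwidth of $P(C)$ lies between the minimum load of $C$ and twice that load.*

**Proof** The condition at $c_i$ says that $a_i$ and $a_{i+1}$ share a level $x$, and that $c_i$ has level $x$ or $x+1$. Each core vertex has at most one parent, so the remaining conditions are those of the joints. For the upper bound, put every loose vertex on the level of its bead. ∎

## 3 COMPLEXITY RESULTS

We study the following problem, and write $n$ for the number of vertices of $G$.

**LAYERWIDTH**
INSTANCE: A DAG $G$ and a positive integer $k$.
QUESTION: Is the layerwidth of $G$ at most $k$?

Our time bounds use the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [14]. It states that for no $\varepsilon>0$ can CNF satisfiability on inputs of length $s$ be decided in time $O(2^{s^{1-\varepsilon}})$. We do not use the Exponential Time Hypothesis; see [15] on its refutation and on SH as a replacement. Recall that a CNF formula of length $s$ reduces to one with $O(s)$ clauses, each having three distinct literals.

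### 3.1 Exact layerwidth of oriented paths

Take such a formula, with $m$ clauses and $g\le 3m$ variables. Put
$$q=2g,\qquad Q=q+6,\qquad k=28Q,\qquad Y=6(q+g+m+2).$$
The multiples of 6 strictly between $0$ and $Y$ are called *sites*. From left to right they are:

- the *left holes* $y_1,y_3,\dots,y_{q-1}$;
- one site for each variable;
- one site for each clause;
- the *right holes* $y_q,\dots,y_2,y_0$.

For even $z\in[0,Y]$, define a capacity $c_z$:

| $z$ | $0$ or $Y$ | left hole | right hole | variable or clause site | other |
|---|---|---|---|---|---|
| $c_z$ | $0$ | $5Q$ | $7Q$ | $q+1$ | $Q$ |

The chain begins with a *ruler* $R_0,\dots,R_Y$, connected by $+$ joints. The weight of $R_z$ is $k-c_z$ for even $z$, and $1$ for odd $z$. Six $-$ joints then lead from $R_Y$, through five *connector* beads of weight 1, to a bead $A_0$.

The rest of the chain passes through the *anchors* $A_0,\dots,A_q$. Even anchors have weight $6Q$ and odd anchors have weight $4Q$. *Strand* $j$ runs from $A_{j-1}$ to $A_j$. It has $|y_j-y_{j-1}|$ joints, of sign $-$ for odd $j$ and $+$ for even $j$. Its beads have as *nominal positions* the integers from $y_{j-1}$ to $y_j$, in order.

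Assign one strand to each of the $q$ literals. The interior beads of a strand have weight 1, except for *bumps* of weight 2. There is a bump at nominal position $z-1$ when $z$ is the site of the literal's variable. There is a bump at $z+1$ whenever $z$ is the site of a clause containing the literal.

Let $P$ be the oriented path of this chain. It has $O(m^2)$ vertices.

**Theorem 1** *The formula is satisfiable if and only if $P$ has layerwidth at most $k$. Hence LAYERWIDTH is NP-complete on oriented paths. Under SH it cannot be solved on them in time $2^{O(n^{1/2-\varepsilon})}$ for any $\varepsilon>0$.*

**Proof** Suppose that $P$ has a leveling of width at most $k$, with $R_0$ at position 0.

*The ruler is fully stretched.* Its even beads weigh at least $21Q$. If $R_z$ and $R_{z+2}$, with $z$ even, were at most one position apart, two levels would contain at least $63Q-1>2k$ vertices. So each $R_z$ is at position $z$. Levels $0$ and $Y$ are then full. The joint after $R_Y$ is negative, so all later beads lie strictly between $0$ and $Y$.

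For even $z<Y$, call levels $z$ and $z+1$ *cell* $z$. Let $\alpha_z$ and $\beta_z$ count the vertices outside the ruler on these two levels. The ruler has $2(k-c_z)$ vertices in the cell, so
$$\alpha_z\le c_z,\qquad \alpha_z+\beta_z\le 2c_z. \tag{1}$$

*Each $A_j$ lies in cell $y_j$.* By (1), an anchor can only lie in the cell of a hole $z$. All its vertices then lie on levels $z,z+1,z+2$. These levels have room for at most $2c_z+Q$ vertices outside the ruler, which is $11Q$ at a left hole and $15Q$ at a right hole. An even anchor has $12Q-1$ vertices, and any two anchors have at least $16Q-2$. Thus the even anchors occupy the right holes, one each, and the odd anchors occupy the left holes, one each.

The holes occupied by $A_{j-1}$ and $A_j$ are at most $|y_j-y_{j-1}|+1$ apart. By divisibility by 6, they are at most $|y_j-y_{j-1}|$ apart. For $j=q$ this forces the innermost pair of holes. Once $A_j,\dots,A_q$ are in their own holes, $y_{j-1}$ is the only free hole on its side that is close enough to $y_j$. The claim follows by descending induction.

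*The offsets give an assignment.* The *offset* of a bead is its position minus its nominal position. Along a strand, read from left to right, the offset never increases. It is at most 1 at the left end and at least 0 at the right end, so it is always 0 or 1. Moreover, every strand has an interior bead on both levels of each variable cell and each clause cell.

If both bumps of a variable site $z$ had offset 1, then $\alpha_z\ge q+2$. If all three bumps of a clause site $z$ had offset 0, then $\alpha_z+\beta_z\ge 2q+3$. Both contradict (1).

Select the literals whose strands have offset 1 at the nominal position of the last variable site. Since offsets never increase, no two selected literals are complementary, and every clause contains a selected literal. So the formula is satisfiable.

*Conversely*, take a satisfying assignment. Stretch the ruler and the connector fully. Put $A_j$ at $y_j$ for even $j$, and at $y_j+1$ for odd $j$. Give the interior beads of a strand offset 1 if its literal is true, and offset 0 otherwise. This is a placement. Each position holds at most $q$ interior or connector beads.

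Place the loose vertices outside the ruler as follows.

- Those of $A_j$ go to level $y_j+1$.
- At a variable site $z$, the bump at $z$ sends its loose vertex to $z+1$. The bump at $z-1$ keeps its loose vertex at $z-1$.
- At a clause site $z$, all three loose vertices go to $z+2$.

The pair $(\alpha_z,\beta_z)$ is then bounded as follows:

| cell | bound |
|---|---|
| $0$ | $(0,0)$ |
| left hole | $(q,\ q+8Q)$ |
| right hole | $(q+6Q,\ q+6Q)$ |
| variable site | $(q+1,\ q+1)$ |
| clause site | $(q,\ q+2)$ |
| other | $(q+6,\ q+2)$ |

Thus (1) holds. For even $z<Y$, put $c_z-\alpha_z$ loose vertices of $R_z$ on level $z$ and the others on level $z+1$. These levels now contain $k$ and $k-2c_z+\alpha_z+\beta_z\le k$ vertices, respectively. The loose vertices of $R_Y$ go to level $Y+1$. The width is $k$.

Membership in NP is clear, and the time bound follows from $n=O(m^2)$. ∎

The theorem also covers the variant in [2] that pins a cause to $S^l$ and an effect to $T^0$. Take a core vertex of $R_0$ as the cause and a loose vertex of $R_Y$ as the effect. The leveling above puts them in the two extreme blocks, and the cause may be added to $S^l$ because it is a root.

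### 3.2 Approximate layerwidth of oriented paths

The preceding reduction depends on exact capacities. To obtain a gap, we need strands that stay aligned even when they can be compressed by a large factor. We cover them with periodic patterns at three scales. Where incompatible patterns overlap, a heavy stretch of one strand must cover a recursive copy carried by the other.

Let $H$ be a graph with vertices $1,\dots,m$, where $m\ge2$ is even, and edges $e_1,\dots,e_r$. Let $h\ge1$ be an integer. Define $b_t$ and $p_t$ for $t=1,2,3$, and five further parameters, by
$$b_1=3hm,\qquad p_t=(m+1)b_t,\qquad b_{t+1}=10hp_t,$$
$$\delta=8p_3,\qquad \ell=4m\delta,\qquad L=\ell p_3,\qquad \rho=3mp_3,\qquad W=6mh.$$
All of these are polynomial in $mh$, and $p_1\mid p_2\mid p_3\mid L$.

We use four *letters*, each a pair of scales:
$$\mathsf A=(1,1),\qquad \mathsf T=(2,2),\qquad \mathsf F=(3,3),\qquad \ast=(2,3).$$
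Letters $(t,t')$ and $(s,s')$ *clash* if $t>s'$ or $s>t'$. So $\mathsf A$ clashes with the other three letters, $\mathsf T$ clashes with $\mathsf F$, and there are no other clashes.

Vertex $a$ receives the following sequence of *marks* $x_{a,1},\dots,x_{a,\nu}$:
$$\ast^{\rho+1}\ \ \mathsf T^{\rho}\ast\ast\,\mathsf F^{\rho}\ \ (\ast\ast z_{a,1})\cdots(\ast\ast z_{a,r})\ \ \ast^{\rho+1}.$$
Here $z_{a,i}$ is $\mathsf T$ if $a$ is the smaller end of $e_i$, $\mathsf F$ if it is the larger end, and $\ast$ otherwise. The *word* of $a$ is $\mathsf A\,x_{a,1}\,\mathsf A\,x_{a,2}\cdots\mathsf A\,x_{a,\nu}$.

We now define chains $C_0,\dots,C_h$. The chain $C_0$ is a single bead of weight 2. Given $C_{j-1}$, let $u$ be its number of beads. For each vertex $a$ we build a strand $Z_a$.

Start with beads of weight 2, connected by $+$ joints, whose *coordinates* run from $-6L$ to $(2\nu+6)L$ in steps of $1/u$. For $1\le i\le2\nu$, the part with coordinates in $[(i-1)L,iL]$ is *tile* $i$. The two remaining parts are the *leads*. If the $i$th letter of the word of $a$ is $(t,t')$, modify tile $i$ as follows.

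- For each multiple $y$ of $p_t$ in $[(i-1)L,iL)$, give weight $W$ to the beads with coordinates in $[y+ab_t,\ y+(a+1)b_t)$. These beads form a *bar of type $t$*.
- For each multiple $y$ of $p_{t'}$ in the same range, replace the bead at coordinate $y+a$ by a copy of $C_{j-1}$. This copy is a *probe*, and all its beads inherit that coordinate.

Since $a<b_1$ and $p_t\mid p_{t'}$, no probe interrupts a bar.

To form $C_j$, identify the last beads of $Z_a$ and $Z_{a+1}$ for odd $a$, and their first beads for even $a<m$. The result is a chain in which the even strands are read backwards, with their signs reversed. Reading a chain backwards in this way does not change its placements. When discussing $C_j$, the words "bar" and "probe" refer only to those introduced at step $j$.

Each step multiplies the number of beads by $(mh)^{O(1)}$. So $P(C_h)$ can be built in time $(mh)^{O(h)}$.

**Lemma 3** *If $H$ is 3-colorable, then $C_j$ has a placement of load at most $2W+6mj$, with nonnegative positions and with both ends at 0.*

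**Proof** We use induction on $j$, the case $j=0$ being clear. Let $s_a\in\{1,2,3\}$ be the color of $a$.

In the tiles of $Z_a$, put coordinate $x$ at position $(x+2s_aL)u$. Place each probe by induction, with both its ends at the position of its coordinate.

The first lead must advance by $2s_aLu$, and we let the last lead advance by $2(4-s_a)Lu$. A lead has $6Lu$ joints. It advances by $2sLu$ if its $i$th bead, counting from 0, has relative position $\lfloor si/3\rfloor$. All strands now start at 0 and end at a common position, so they fit together. Outside bars and probes, each strand has at most three beads at any position. Such beads contribute at most $6m$ to the load.

Divide positions by $u$. Each tile then lies in a slot between consecutive multiples of $L$. Tiles in the same slot either all carry $\mathsf A$, or carry marks whose indices differ by at most 2. A $\mathsf T$ and an $\mathsf F$ with such indices must belong to the same edge. Their indices are then equal, and their strands have different colors, so they lie in different slots. Hence letters in a common slot never clash.

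Consider a probe of $Z_a$ and a bar of type $t$ in the same slot. As there is no clash, $p_t$ divides the period of the probe. Modulo $p_t$, the probe therefore lies in $[a,a+1)\subseteq[0,b_t)$, while the bar lies in $[b_t,p_t)$. So probes avoid bars.

Probes also avoid one another. Those of different strands lie in disjoint ranges modulo $p_1$, and those of one strand start at least $p_1$ apart. Likewise, bars of the same type are disjoint, and a slot contains bars of at most two types.

Thus bars and probes together contribute at most $2W+6m(j-1)$ at any position. Adding $6m$ gives the bound. ∎

The *span* of a bar in a placement is the interval from the position of its first bead to that of its last. The bar puts weight at least $W$ on every position in its span. A placement is *clear* if no probe lies entirely within the span of a bar.

**Lemma 4** *If $j\ge1$ and $C_j$ has a clear placement of load at most $hW$, then $H$ is 3-colorable.*

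**Proof** Divide all positions by $u$, so that they lie on the grid $\frac1u\mathbb Z$.

*Step 1: tiles are long.* A bar of type $t$ has $b_tu$ beads, of which at most $h$ share a position. Its span therefore has length at least $b_t/h-1$. This is at least 2, and for $t\ge2$ it is at least $9p_{t-1}$.

A tile with letter $(t,t')$ has $L/p_t$ bars and at most that many probes. Each probe moves the strand back by less than 1, and all joints outside probes are positive. Hence the last bead of the tile lies at least $L/p_t\ge\ell$ to the right of the first. Call the interval between them the *interval* of the tile. Every grid point in it is the position of some bead of the tile.

*Step 2: clashing tiles barely overlap.* Say that two tiles *meet* if their intervals intersect in length greater than $\delta$. We show that tiles which meet do not clash.

Two beads of a strand whose coordinates differ by at most an integer $p\ge1$ are separated by at most $pu+(p+1)u$ joints. Their positions thus differ by at most $3p$. So, in a tile with letter $(t,t')$, every bead has an entire bar within distance $3p_t$ and an entire probe within distance $3p_{t'}$.

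Suppose that tiles with letters $(t,t')$ and $(s,s')$ meet, where $t>s'$. Take a bead of the first tile within 1 of the midpoint of the intersection. A bar of type $t$ lies within $3p_3$ of this bead. Since $\delta/2=4p_3$, the span of that bar lies inside the intersection.

Now take a bead of the second tile within 1 of the midpoint of this span. A probe lies within $3p_{s'}\le3p_{t-1}$ of it. The span has length at least $9p_{t-1}$, so it contains the probe. This contradicts clearness.

*Step 3: alignment propagates.* By Step 2, tiles that meet have indices of the same parity. Suppose that two tiles meet and both have successors. Their right endpoints differ by at most $\delta$. Otherwise the tile reaching farther would also meet the successor of the other, which has the wrong parity. Consequently the two successors overlap in length at least $\ell-\delta>\delta$, and so they meet. The same argument applies to left endpoints and predecessors.

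*Step 4: consecutive strands align.* Suppose that $Z_a$ and $Z_{a+1}$ share their first bead. Their first tiles then start within $6L=6p_3\ell$ of each other. Take the first tile that starts later, and consider the initial segment of length $\ell$ of its interval. This segment is covered by at most two of the first $6p_3+1$ tiles of the other strand. One of them overlaps it in length at least $\ell/2>\delta$. So tile 1 of one strand meets tile $1+2d$ of the other, for some $0\le d\le3p_3$. If the strands share their last bead, argue in the same way from the right.

By Step 3, there are integers $d_1,\dots,d_m$ with $|d_a-d_{a+1}|\le3p_3$ such that tile $i+2d_a$ of $Z_a$ meets tile $i+2d_{a+1}$ of $Z_{a+1}$ whenever both exist. In particular, $|d_a-d_b|\le\rho$ for all $a$ and $b$.

*Step 5: the shifts form a coloring.* Suppose that $x_{a,i}\ne\ast$. Because of the padding by stars, mark number $i+d_c-d_a$ exists in every strand $Z_c$. The tiles carrying these marks meet for consecutive $c$, and they all have predecessors. By Step 3, their left endpoints are all within $m\delta$ of one another. Since $\ell=4m\delta$, any two of them meet. Therefore
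$$x_{a,i}\ \text{ does not clash with }\ x_{b,\,i+d_b-d_a}\quad\text{for any } b. \tag{2}$$

Apply (2) to the last letter of the block $\mathsf T^\rho$. This excludes $3\le d_b-d_a\le\rho$, so all the $d_a$ lie within 2 of one another. Apply (2) to the mark of an edge $ab$. This excludes $d_a=d_b$. Hence $a\mapsto d_a\bmod3$ is a proper coloring. ∎

**Theorem 2** *If $H$ is 3-colorable, the oriented path $P(C_h)$ has layerwidth at most $6W$. Otherwise its layerwidth exceeds $hW$.*

**Proof** In the first case, Lemma 3 gives a placement of load at most $3W$, and Lemma 2 applies.

In the second case, we claim that every placement of $C_j$ of load at most $hW$ has a position of weight greater than $jW$. This holds for $j=0$. For $j\ge1$, Lemma 4 provides a probe inside the span of a bar. By induction, the probe puts weight greater than $(j-1)W$ on some position. The bar adds at least $W$ there.

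For $j=h$, the claim shows that no placement of load at most $hW$ exists. Lemma 2 completes the proof. ∎

**Theorem 3** *The following hold for polynomial-time approximation of the layerwidth of oriented paths.*

*(a) No constant ratio is achievable unless P = NP.*

*(b) For $\varepsilon>0$, ratio $(\log n)^{1-\varepsilon}$ is not achievable unless NP has quasi-polynomial algorithms.*

*(c) Unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$, there is a $c>0$ such that ratio $c\log n/\log\log n$ is not achievable.*

**Proof** The path in Theorem 2 satisfies $\log n\le Kh\log(mh)$ for an absolute constant $K\ge1$. An approximation of ratio at most $h/6$ decides whether $H$ is 3-colorable.

For (a), take $h$ constant.

For (b), take $h=\lceil\log m\rceil^{i}$ with $i=\lceil1/\varepsilon\rceil$. Then $\log n=O((\log m)^{i+1})$, and so $(\log n)^{1-\varepsilon}=o(h)$.

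For (c), the assumption and the NP-completeness of 3-colorability give an $\eta>0$ such that 3-colorability cannot be decided in time $2^{O(m^\eta)}$. Take $h=\lceil m^{\eta/2}\rceil$. The construction and the approximation together run in time $2^{O(m^\eta)}$, and
$$\frac{\log n}{\log\log n}\le\frac{Kh\log(mh)}{\log h}\le K(1+2/\eta)\,h .$$
So $c=1/(6K(1+2/\eta))$ suffices. ∎

### 3.3 Unrestricted DAGs

Without the restriction to paths, we can test many variables on a single level. We reduce from NOT-ALL-EQUAL 3-SAT, to which 3-SAT has a standard reduction of linear size.

Let the instance have $m$ clauses. After padding, it has $t^2$ variables with $t=O(\sqrt m)$, and hence $q=2t^2$ literals. Divide the variables into $t$ *batches* of size $t$. Call a pair of literals *split* if their values differ. We impose the following tests, in this order.

1. For each batch, at most $t$ of its literals are true.
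2. For each batch, at most $t^2-t$ pairs of its literals on different variables are split.
3. At most $m$ pairs are split in the list that contains $(a,\bar b),(b,\bar c),(c,\bar a)$ for each clause $(a,b,c)$.
4. At most $t^2$ literals are false.

Assign these $2t+2$ tests to levels $4,8,\dots,8t+8$, and put $Y=8t+12$. For each literal $a$, create a path $a_0\to\dots\to a_Y$. A test at level $z$ adds the following vertices.

- A test of kind 1 adds a root with child $a_z$ for each literal $a$ of its batch.
- The test of kind 4 adds a root with child $a_{z+1}$ for each literal $a$.
- A test of kind 2 or 3 adds three vertices for each of its pairs $(a,b)$, arranged as $a_{z-1}\to v\to v''\leftarrow v'\leftarrow b_{z-1}$.

If the test at level $z$ has bound $B$, put $c_z=q+B$ for kinds 1 and 4, and $c_z=q+2B$ for kinds 2 and 3. Let $M$ be $2q$ plus the largest number of vertices added by one test, so that $M=O(m)$. Put $c_z=M$ for all other $z\in[0,Y]$, and let $k=2M+1$.

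Finally, add sets $D_0,\dots,D_Y$ with $|D_z|=k-c_z>k/2$, and a singleton $D_{Y+1}$. Add all arcs from $D_z$ to $D_{z+1}$. Make each $a_0$ a child of one vertex of $D_0$, and each $a_Y$ a parent of the vertex of $D_{Y+1}$. The resulting DAG has $O(m^{3/2})$ vertices.

**Theorem 4** *This DAG has layerwidth at most $k$ if and only if the instance has a not-all-equal assignment. Under SH, LAYERWIDTH cannot be solved in time $2^{O(n^{2/3-\varepsilon})}$ for any $\varepsilon>0$.*

**Proof** Take a leveling $f$ of width at most $k$. For $z\le Y$, the vertices of $D_z$ have a common child and so share a level. No two of these sets fit on one level. We may therefore assume that $D_z$ is on level $z$.

Then $f(a_0)\le1$ and $f(a_Y)=Y$. The offset $f(a_z)-z$ is non-increasing in $z$ and lies in $\{0,1\}$. Read offset 1 as true.

Every literal path meets every test level $z$. An added root lies on level $z$ exactly when its literal is counted by the test, at index $z-1$ for kind 1 and at index $z$ for kind 4. A pair that is split at index $z-1$ forces both $v$ and $v'$ onto level $z$. So the capacities imply that all tests are passed.

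By tests 1 and 4 and monotonicity, all offsets are constant between the last test of kind 1 and the test of kind 4. In that range each batch has exactly $t$ true literals, and hence $t^2$ split pairs. Test 2 forces all $t$ complementary pairs of the batch to be among them, so the offsets form a truth assignment. A clause contributes 3 to test 3 if its literals are all equal, and 1 otherwise. Hence every clause is satisfied.

Conversely, take a not-all-equal assignment. Put $D_z$ on level $z$, and give each literal path the offset of its truth value up to index $Y-1$. For a split pair, put $v$ and $v'$ on level $z$ and $v''$ on level $z+1$. For a pair that is not split, put all three vertices on level $z-1$ if both literals are false, and on level $z+1$ if both are true. All tests are passed, so the test levels respect their capacities. Every other level holds at most $M$ vertices outside its set $D_z$.

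The time bound follows from $n=O(m^{3/2})$. ∎

## 4 COMPUTATION

We now match the time bound of Theorem 1. Different components can be given disjoint ranges of levels, so we assume that the underlying graph is connected and that $k\le n$. We use one procedure when the width is small, and another when there are few levels.

**Lemma 5** *LAYERWIDTH can be solved in time $n^{O(k)}$.*

**Proof** Call $U\subseteq V$ *closed* if, for each vertex $v$, it contains all or none of the parents of $v$, and all of them when $v\in U$. For closed sets, write $U\prec U'$ if $U\subseteq U'$, $|U'\setminus U|\le k$, and $U'$ contains every child of a vertex of $U$. Levelings of width at most $k$ correspond to sequences
$$\emptyset=U_0\prec U_1\prec\dots\prec U_t=V,$$
where level $i$ is $V_i=U_i\setminus U_{i-1}$. We may assume that $V_1,\dots,V_t$ are nonempty.

By connectivity, $U_i$ is the set of vertices reachable from $V_i$ in the underlying graph after deleting $V_{i+1}$. So $U_i$ is determined by two sets of size at most $k$. List the at most $(n+1)^{2k}$ sets determined in this way, keep the closed ones, and search for a $\prec$-path from $\emptyset$ to $V$. ∎

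**Lemma 6** *Given a tree decomposition of the underlying graph of width $\tau$, and $t\le n$, one can decide in time $n^{O(\tau+t)}$ whether there is a leveling of width at most $k$ with levels in $\{1,\dots,t\}$.*

**Proof** Label each vertex $v$ by a level $f(v)$ and a bit $\sigma(v)$. The levelings are obtained by requiring $f(u)=f(v)-\sigma(v)$ on every arc $u\to v$.

Run the usual dynamic program over a nice tree decomposition. A state consists of the labels on the current bag and the number of forgotten vertices on each level. There are at most $(2t)^{\tau+1}(k+1)^t$ states per bag. Arcs are checked within bags. Forgetting a vertex increments one count, and a join adds the count vectors of two states with equal labels. ∎

**Theorem 5** *If the underlying graph of an $n$-vertex DAG has treewidth $\tau$, its layerwidth can be computed in time $n^{O(\sqrt n+\tau)}$.*

**Proof** Try each $k$. If $k\le\sqrt n$, use Lemma 5.

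Otherwise, note that merging two consecutive levels, and shifting the later levels down by one, preserves the property of being a leveling. So in a leveling of width at most $k$ with the fewest levels, any two consecutive levels hold more than $k$ vertices. Such a leveling has at most $2n/k+1\le2\sqrt n+1$ levels. A tree decomposition of width $O(\tau)$ can be found in time $2^{O(\tau)}\mathrm{poly}(n)$ [17]. Now use Lemma 6. ∎

## 5 COMPARISON WITH OTHER DAG PROPERTIESHopkins [1] showed that small treewidth does not imply small layerwidth. Our results show that it does not make layerwidth easy to estimate either. The underlying graph of an oriented path has treewidth and bandwidth 1, and its moral graph has treewidth at most 2. For subgraph-closed classes, what decides tractability is whether the class contains long paths.

**Theorem 6** *Let $\mathcal C$ be a subgraph-closed class of undirected graphs. Consider LAYERWIDTH on DAGs whose underlying graph is in $\mathcal C$.*

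*(i) If $\mathcal C$ omits some path, the problem is solvable in polynomial time.*

*(ii) Otherwise it is NP-hard, it has no $2^{O(n^{1/2-\varepsilon})}$ algorithm under SH, and all three parts of Theorem 3 apply.*

*(iii) If the graphs of $\mathcal C$ exclude a fixed minor, it is solvable in time $2^{O(\sqrt n\log n)}$.*

*(iv) If $\mathcal C$ is the class of all graphs, it has no $2^{O(n^{2/3-\varepsilon})}$ algorithm under SH.*

**Proof** Suppose that $\mathcal C$ omits the path on $d$ vertices. In each component, the root-to-leaf paths of a depth-first search tree are the bags of a tree decomposition of width less than $d$. Every leveling of the component uses fewer than $d$ levels, and these are consecutive. So Lemma 6 gives (i).

Part (ii) follows from Theorems 1 and 3. Graphs excluding a fixed minor have treewidth $O(\sqrt n)$ [16], so Theorem 5 gives (iii). Part (iv) is Theorem 4. ∎

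## 6 DISCUSSION

Under SH, we now know the complexity of LAYERWIDTH on every proper minor-closed class, including forests and planar graphs. It is polynomial if the class omits a path. Otherwise the best exponent $\gamma$ in a running time $2^{n^{\gamma+o(1)}}$ is exactly $1/2$.

Two gaps remain. For unrestricted DAGs, Theorem 4 and the algorithm of [1] place that exponent between $2/3$ and $1$, and we do not determine it. We also give no approximation algorithm matching Theorem 3. Feige and Talwar [11] achieve ratio $O(\log n/\log\log n)$ for the bandwidth of caterpillars, and one may ask whether the same ratio is achievable for the layerwidth of oriented paths.

## References

[1] M. Hopkins. LAYERWIDTH: Analysis of a new metric for directed acyclic graphs. UAI 2003; arXiv:1212.2479.

[2] T. Eiter and T. Lukasiewicz. Causes and explanations in the structural-model approach: Tractable cases. UAI 2002.

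[3] J. Halpern and J. Pearl. Causes and explanations: A structural-model approach. Part I: Causes. UAI 2001.

[4] M. Garey, R. Graham, D. Johnson and D. Knuth. Complexity results for bandwidth minimization. *SIAM J. Appl. Math.*, 1978.

[5] B. Monien. The bandwidth minimization problem for caterpillars with hair length 3 is NP-complete. *SIAM J. Algebraic Discrete Methods*, 1986.

[6] H. Bodlaender. Parameterized complexity of bandwidth of caterpillars and weighted path emulation. WG 2021.

[7] H. Bodlaender, C. Groenland, J. Nederlof and C. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. FOCS 2021.

[8] H. Bodlaender and M. Mallem. The parameterized complexity of scheduling with precedence delays: Shuffle product and directed bandwidth. arXiv:2605.03727.

[9] C. Dubey, U. Feige and W. Unger. Hardness results for approximating the bandwidth. *J. Comput. Syst. Sci.*, 2011.

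[10] M. Chudnovsky, D. Lokshtanov and E. Nevo. Forbidden subgraphs of graphs with low bandwidth. arXiv:2609.01949.

[11] U. Feige and K. Talwar. Approximating the bandwidth of caterpillars. *Algorithmica*, 2009.

[12] F. Chung and P. Seymour. Graphs with small bandwidth and cutwidth. *Discrete Math.*, 1989.

[13] J. Saxe. Dynamic-programming algorithms for recognizing small-bandwidth graphs in polynomial time. *SIAM J. Algebraic Discrete Methods*, 1980.

[14] R. Stearns and H. Hunt III. Power indices and easier hard problems. *Math. Systems Theory*, 1990.

[15] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.

[16] N. Alon, P. Seymour and R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 1990.

[17] N. Robertson and P. Seymour. Graph minors XIII: The disjoint paths problem. *J. Combin. Theory B*, 1995.

[18] M. Garey, D. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1976.
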